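\documentclass[prx,aps,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The price of not splitting the cost function\\ in the spiked matrix-tensor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the spiked matrix-tensor model the Langevin algorithm was observed to slow down when the tensor noise $\Delta_p$ decreases. The proposed remedy treats the matrix and tensor terms separately, and it was asked whether access to the total cost function and its derivatives suffices. We answer this question for algorithms that query the cost function and its gradient on the sphere, in the rotationally invariant version of the model. For odd order $p$, two queries separate the terms. For even $p$ and matrix noise $\Delta_2<1$, every accuracy below that of approximate message passing can be reached, but no algorithm avoids the slowdown. As the dimension $N\to\infty$ and then $\Delta_p\to0$, the optimal number of queries is of order $\Delta_p^{-1}\log N$. For $p=4$ and $p=6$ we determine the constant exactly. For even $p$ and $\Delta_p=N^{-\gamma}$ with $0<\gamma<p-2$, order $N^{\min(\gamma,p-2-\gamma)}$ queries are necessary, although $O(\log N)$ products with the matrix alone give correlation with the signal. The lower bounds are unconditional.
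\end{abstract}

\maketitle

\section{Motivation}

General-purpose inference algorithms see the data only through a cost function, usually the negative log-posterior, and its gradient. When several kinds of data are combined, their contributions to this function are added, and a term that is hard to exploit can hide one that is easy.

Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani and Zdeborov\'a \cite{marvels} gave a tractable example. A signal is observed through a matrix with noise variance $\Delta_2$ and an order-$p$ tensor with noise variance $\Delta_p$. Approximate message passing (AMP) correlates with the signal whenever $\Delta_2<1$. Their analysis indicates that the Langevin algorithm deteriorates as $\Delta_p$ decreases, and they conjecture that it fails beyond the line
\begin{equation}\label{line}
\Delta_p=(p-1)\Delta_2^2(1-\Delta_2)^{p-3}.
\end{equation}
They attribute this to glassiness; see also \cite{afraid}. Switching the tensor on gradually helps, as does the sequential strategy of \cite{tabanelli}, but both require splitting the cost function. Ref.~\cite{marvels} closes by asking whether the algorithm can be improved with access only to the cost function or its derivatives.

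Related questions have been studied for a single kind of data. For a pure spiked tensor, the guarantees for Langevin dynamics \cite{BGJ} are improved by smoothing and averaging \cite{homotopy,iron}. Das and Schramm \cite{DS} reach the conjectured algorithmic threshold with an averaged and annealed Langevin algorithm that treats the Hamiltonian as a black box, and query complexity is studied in \cite{tensorquery}. For a pure spiked matrix, Simchowitz, El Alaoui and Recht \cite{SER} show that order $\log N$ matrix-vector products are necessary, and Refs.~\cite{HP,AEM} give upper bounds for inexact products. Optimality theorems for AMP \cite{CMW,MW} limit the accuracy of first-order methods after a bounded number of steps. None of these lower bounds distinguishes access to a sum from access to its terms.

In this paper we measure that difference. We show that the gap in {\it threshold} between the Langevin algorithm and AMP can be closed without splitting the cost function. For even $p$, however, the {\it slowdown} at small $\Delta_p$ is shared by every algorithm that uses values and gradients on the sphere. This includes discretized Langevin dynamics with any temperature schedule, momentum methods, parallel tempering and coupled replicas. For $p=4$ and $p=6$ our lower bound and our algorithm agree, including the constant, as $\Delta_p\to0$.

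\section{The spiked matrix-tensor model as a black box}\label{sec:model}

Let $v$ be uniform on the unit sphere of $\R^N$, and put $a=1/\Delta_2$ and $b=1/\Delta_p$. The data are
\begin{equation}\label{model}
Y=\sqrt{aN/2}\;v^{\otimes2}+\xi_2,\qquad T=\sqrt{bN/p}\;v^{\otimes p}+\xi_p .
\end{equation}
Here $\xi_2,\xi_p$ are independent standard Gaussian elements of the spaces $\Sym^2\R^N$ and $\Sym^p\R^N$ of symmetric tensors, with the Frobenius inner product. After rescaling, the entries with distinct indices are those of \cite{marvels}, with $x^*=\sqrt Nv$. We also keep the entries with repeated indices. This makes the model rotationally invariant, and all our statements concern this version.

The posterior on the sphere is proportional to $e^{\sqrt NF(x)}$, where
\begin{equation}
F(x)=\sqrt{a/2}\,\ip{Y}{x^{\otimes2}}+\sqrt{b/p}\,\ip{T}{x^{\otimes p}} .
\end{equation}
Thus $-\sqrt NF$ is the cost function. A {\it query} is a unit vector $x$, and the reply is the exact value $F(x)$ together with the spherical gradient of $F$ at $x$. An algorithm knows the parameters, may be randomized and adaptive, and has unlimited memory and computing time. We denote by $K_N(m)$ the least number of queries with which some algorithm outputs a unit vector $\hat x$ satisfying $\ip{\hat x}{v}^2\ge m$ with probability at least $1/2$.

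Our benchmark is the state evolution of AMP \cite{marvels},
\begin{equation}
m\mapsto{\rm SE}(m)=\frac{Q'(m)}{1+Q'(m)},\qquad Q'(m)=am+bm^{p-1}.
\end{equation}
For $\Delta_2<1$, its smallest positive fixed point $m_{\rm AMP}$ is the squared correlation that it assigns to AMP.

For odd $p$ the two terms of $F$ have opposite parity, so queries at $x$ and $-x$ separate them. Any method that splits the cost function can then be run at twice the cost. From now on $p\ge4$ is even, and we write $p=2s+2$ and $n=p-1$.

\section{The cost of reaching the message-passing accuracy}

The answer is the product of two constants. The first depends only on $\Delta_2\in(0,1)$. Define $y(\omega)>0$ and $\lambda>0$ by
\begin{equation}\label{ydef}
y(1+y)=\frac{\lambda^2}{\omega^2+1/4},\qquad
\int_{\R}\frac{\log(1+1/y)}{\omega^2+1/4}\,\frac{d\omega}{2\pi}=\log\frac1{\Delta_2}.
\end{equation}
The integral decreases continuously from $\infty$ to $0$ as $\lambda$ grows, so $\lambda$ is unique. Set
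\begin{equation}\label{Cdef}
\cC(\Delta_2)=\Delta_2\int_{\R}y(\omega)\,\frac{d\omega}{2\pi}.
\end{equation}
The second constant depends only on $p$, and we bound it between
\begin{equation}\label{kappa}
\kappa_p^-=\min_{2\le l\le2s}\frac{\binom{2s+1}{l}}{\binom{2s}{l}-2\binom{s}{l}},\qquad
\kappa_p^+=\inf_{0<\tau<1}\frac{1-\tau^n-n\tau^{n-1}(1-\tau)}{\tau(1-\tau^s)^2}.
\end{equation}

\begin{theorem}\label{main}
Let $p\ge4$ be even, $\Delta_2\in(0,1)$ and $\eta\in(0,1)$. There is a constant $C=C(p,\Delta_2,\eta)$ such that, for every fixed $\Delta_p>0$ and $m\in(0,m_{\rm AMP})$,
\begin{equation}\label{mainbound}
(1-\eta)\,\kappa_p^-\frac{\cC(\Delta_2)}{\Delta_p}-C\le\liminf_{N\to\infty}\frac{K_N(m)}{\log N}\le\limsup_{N\to\infty}\frac{K_N(m)}{\log N}\le(1+\eta)\,\kappa_p^+\frac{\cC(\Delta_2)}{\Delta_p}+C .
\end{equation}
The lower limit is also at least $\cC(\Delta_2)/\Delta_p$.
\end{theorem}

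Clearly $\kappa_p^-\ge1$, and the theorem implies $\kappa_p^-\le\kappa_p^+$. Letting $\tau\to1$ gives $\kappa_p^+\le n/s\le3$. Evaluating the minimum in (\ref{kappa}) then shows that
\[
\kappa_4^-=\kappa_4^+=3,\qquad \kappa_6^-=\kappa_6^+=5/2 .
\]
Taking $\tau=1-p^{-1/2}$ shows that both constants tend to one as $p\to\infty$. In particular, for the $2+4$ model, as $N\to\infty$ and then $\Delta_4\to0$,
\begin{equation}
K_N(m)\sim\frac{3\,\cC(\Delta_2)}{\Delta_4}\,\log N .
\end{equation}
With separate access to the two terms, our algorithm uses $O(\log N)$ queries with a leading constant independent of $\Delta_p$. The factor $1/\Delta_p$ is therefore the price of not splitting.

The limiting forms of $\cC$, derived in Appendix~\ref{app:filter}, are
\begin{equation}\label{limits}
\cC\sim\Delta_2^2\quad(\Delta_2\to0),\qquad
\cC\sim\frac{\log^2(1-\Delta_2)}{\pi^2(1-\Delta_2)}\quad(\Delta_2\to1).
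\end{equation}
At small $\Delta_2$ the lower bound is governed by $\Delta_2^2/\Delta_p$. This ratio, which also locates the line (\ref{line}), thus has a meaning independent of the dynamics.

\section{Behavior at vanishing tensor noise}

If $\Delta_p$ decreases with $N$, the slowdown becomes polynomial. It grows until the tensor is itself easy to exploit.

\begin{theorem}\label{poly}
Let $p\ge4$ be even, fix $\Delta_2\in(0,1)$, and let $\Delta_p=N^{-\gamma}$ with $0<\gamma<p-2$. Put $\gamma_*=\min(\gamma,p-2-\gamma)$. There is $c>0$ such that, for every fixed $m\in(0,1)$ and large $N$,
\[
K_N(m)\ge c\,N^{\gamma_*}.
\]
If $m<1-\Delta_2$ and $\gamma\ne(p-2)/2$, then also $K_N(m)=O(N^{\gamma_*}\log N)$.
\end{theorem}

Throughout this range, the power method on $Y$ reaches any $m<1-\Delta_2$ in $O(\log N)$ steps. Adding correctly modeled data of high even order can thus raise the number of gradient evaluations to an arbitrarily large power of $N$. The decreasing branch $p-2-\gamma$ reflects the tensor alone. The increasing branch is the effect of adding the two terms.

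\section{Geometric nature of the slowdown}

We describe the mechanism informally here; the proofs are in the Appendices. A combination $\sum_ic_i\nabla F(x_i)$ applies the matrix to $\sum_ic_ix_i$ and the tensor to $\Sigma=\sum_ic_ix_i^{\otimes n}$. At small overlap the second contribution is noise, so one wants $\Sigma$ to be small. For unit vectors and odd $n$, however, $\sum_ic_ix_i$ is a partial trace of $\Sigma$. A tensor of low rank cannot have both a large trace and a small norm, by the inequality that also underlies the Welch bound \cite{welch}. Each query therefore buys a bounded amount of precision.

For $p=4,6$ an asymptotically optimal design compares the gradient at a point with its average over a small simplex around that point. It is a variant of the smoothing in \cite{homotopy,iron}, and its cancellation of low-order terms resembles that in \cite{CW}.

It remains to decide in which directions to spend this precision. Following the truncated-likelihood method of \cite{SER}, we bound the overlap by the information collected. We then use the logarithm of the overlap as a clock. In this clock the allocation problem is translation invariant, and we exhibit matching primal and dual solutions. The dual is a Hankel matrix, bounded by the elementary half of Nehari's theorem \cite{nehari}. The primal is a power method with a long memory. Its last stage is an orthogonalized, incremental form of AMP in the spirit of \cite{MW,AMS}.

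\section{Discussion and Perspectives}

Two observations of \cite{marvels} turn out to have different status for even $p$. The loss of part of the AMP-easy region can be repaired using only the cost function and its gradient. The increase of the running time as the tensor improves cannot be repaired in this way, and its proof makes no use of metastable states. Our results neither prove nor refute the line (\ref{line}) for the Langevin dynamics itself.

The choice of model and oracle matters. Queries off the sphere would separate the terms by homogeneity, and we do not treat higher derivatives. If entries with repeated indices are deleted, $N$ queries at coordinate vectors reveal $Y$, so exponents above one in Theorem~\ref{poly} are specific to the invariant model. The lower bounds of Theorem~\ref{main} do survive if the radial derivative, which fixes the Lagrange multiplier of the Langevin equation, is also revealed. The exact constant for $p\ge8$, and the exact complexity at fixed $\Delta_p$, remain open.

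\appendix

\section{Queries as Gaussian measurements}\label{app:gauss}

Write $D=(Y,T)=M(v)+\xi$ for (\ref{model}), and $P_V$ for the orthogonal projection onto $V$. For $\psi=(\psi_1,\psi_2)\in\R^N\oplus\Sym^n\R^N$ and $x,\zeta\in\R^N$, define
\[
\phi(x)=(\sqrt a\,x,\sqrt b\,x^{\otimes n}),\qquad
\psi\vee\zeta=\big(\sqrt2\,\Sym(\psi_1\otimes\zeta),\sqrt p\,\Sym(\psi_2\otimes\zeta)\big),
\]
where $\Sym$ averages over permutations of the indices. Then $\ip{\phi(x)}{\phi(x')}=Q'(\ip x{x'})$, and with $\nabla$ the Euclidean gradient,
\begin{equation}\label{grad}
\ip{\nabla F(x)}{\zeta}=\ip{D}{\phi(x)\vee\zeta},\qquad
\ip{M(v)}{\psi\vee\zeta}=\sqrt N\,\ip{\psi}{\phi(v)}\ip v\zeta .
\end{equation}
Say that $\psi$ is {\it supported on} a subspace $E$ if $\psi\in E\oplus\Sym^nE$. If $\psi,\psi'$ are supported on $E$ and $\zeta\perp E$, then for every $\zeta'$
\begin{equation}\label{orth}
\ip{\psi\vee\zeta}{\psi'\vee\zeta'}=\ip{\psi}{\psi'}\ip{\zeta}{\zeta'},
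\end{equation}
because all terms in which $\zeta$ is contracted with $\psi'$ vanish.

Fix $v$ and the random seed of the algorithm. Suppose that it observes $P_{V_k}D$ for subspaces $V_1\subset V_2\subset\cdots$, each determined by the earlier observations. Orthogonal projections of $\xi$ are independent. By induction, conditionally on the past, $(P_{V_k}-P_{V_{k-1}})\xi$ is therefore standard Gaussian on $V_k\ominus V_{k-1}$. Let $\mathbb P_v$ be the law of the observations and $\mathbb P_0$ their law when $D=\xi$. Multiplying the conditional densities gives
\begin{equation}\label{LR}
\log\frac{d\mathbb P_v}{d\mathbb P_0}=\ip{P_{V_k}M(v)}{D}-\frac{\cI_k}2,\qquad \cI_k=\|P_{V_k}M(v)\|^2 .
\end{equation}
Under $\mathbb P_v$ this equals $\mathcal N_k+\cI_k/2$, where $\mathcal N_k=\ip{P_{V_k}M(v)}{\xi}$ satisfies $\E\,e^{\beta\mathcal N_k-\beta^2\cI_k/2}=1$ for all $\beta$.

\section{Isolating the matrix}\label{app:geom}

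Given unit vectors $x_1,x_2,\dots$, let $E_k$ be the span of the first $k$, and let $\Pi_k$ project onto the span of $x_1^{\otimes n},\dots,x_k^{\otimes n}$. Define the quadratic forms
\[
G_k(\zeta)=\|\Pi_k(\zeta\otimes I^{\otimes s})\|^2,
\]
where $I$ is the identity matrix. They increase with $k$. Since $\ip{\zeta\otimes I^{\otimes s}}{x_i^{\otimes n}}=\ip\zeta{x_i}$, we have $G_k(\zeta)=G_k(P_{E_k}\zeta)$ and
\begin{equation}\label{Gdual}
\Big\langle\zeta,\sum_{i\le k}c_ix_i\Big\rangle^2\le G_k(\zeta)\,\Big\|\sum_{i\le k}c_ix_i^{\otimes n}\Big\|^2 .
\end{equation}

\begin{lemma}\label{trace}
Let $U\subset\R^N$ have dimension at most $B$, and suppose that at most $t$ of $x_1,\dots,x_k$ are not orthogonal to $U$. Then the trace of $G_k$ on $U$ satisfies
\[
\tr_UG_k\le\min\big(t,\;t/\kappa_p^-+B^{s+1}\big).
\]
\end{lemma}

\begin{proof}
Take an orthonormal basis $(e_\alpha)$ adapted to $U\oplus U^\perp$, and call its indices inner and outer accordingly. For inner $\alpha$ put $A^\alpha=\Pi_k(e_\alpha\otimes I^{\otimes s})=\sum_ic_i^\alpha x_i^{\otimes n}$. These tensors are symmetric, and
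\[
\Theta:=\tr_UG_k=\sum_\alpha\|A^\alpha\|^2=\sum_\alpha\sum_{\mu\in[N]^s}A^\alpha_{\alpha\mu\mu}.
\]
Consider the square matrix $X_{(\alpha,\mu),(\alpha',\mu')}=A^\alpha_{\alpha'\mu\mu'}$, with $\alpha,\alpha'$ inner. Each $x_i$ contributes a matrix of rank at most one, which vanishes if $x_i\perp U$. Hence $X$ has rank at most $t$, and $\Theta=\tr X\le\sqrt t\,\|X\|_F\le\sqrt{t\Theta}$. This is the first bound.

For the second, let $\Theta_l$ be the part of $\sum_\alpha\|A^\alpha\|^2$ that comes from entries with exactly $l$ outer indices. At most $B^{s+1}$ diagonal entries of $X$ have $\mu$ entirely inner, and their sum is at most $(B^{s+1}\Theta_0)^{1/2}$. The other diagonal entries sum to $\tr X'$, where $X'$ is the submatrix in which both $\mu$ and $\mu'$ contain an outer index.

By symmetry, $\Theta_l$ is shared equally among the $\binom{2s+1}l$ placements of the outer indices. For $2\le l\le2s$, exactly $\binom{2s}l-2\binom sl$ placements occur in $X'$, and for other $l$ none occurs. Thus $\|X'\|_F^2\le(\Theta-\Theta_0)/\kappa_p^-$. As $X'$ has rank at most $t$, the Cauchy--Schwarz inequality gives
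\[
\Theta\le\sqrt{B^{s+1}\Theta_0}+\sqrt{t(\Theta-\Theta_0)/\kappa_p^-}\le\sqrt{(B^{s+1}+t/\kappa_p^-)\,\Theta}.\qedhere
\]
\end{proof}

For the converse, let $E$ be a subspace and $0\ne\bar x\in E$. Let $\sigma_1,\dots,\sigma_d\in E^\perp$ be the unit vertices of a regular simplex, so that $\sum_i\sigma_i=0$ and $\ip{\sigma_i}{\sigma_j}=-1/(d-1)$ for $i\ne j$. A {\it probe} of $\bar x$ consists of the $d+1$ queries
\[
x_0=\bar x/\|\bar x\|,\qquad x_i=\sqrt\tau\,x_0+\sqrt{1-\tau}\,\sigma_i\quad(1\le i\le d).
\]

\begin{lemma}\label{probe}
For $\eta>0$ there are $\tau$ and $d_0$, depending only on $p,\eta$, such that for $d\ge d_0$ a linear combination of $\phi(x_0),\dots,\phi(x_d)$ equals ${\rm pr}(\bar x)=(\bar x,\Sigma)$, where
\[
\|\Sigma\|^2\le(1+\eta)\,\kappa_p^+\,\frac{b}{a}\,\frac{\|\bar x\|^2}{d}.
\]
The ratio $\|\Sigma\|/\|\bar x\|$ does not depend on $\bar x$ or on the orientation of the simplex. Every term in the expansion of $\Sigma$ contains at least two factors $\sigma_i$.
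\end{lemma}

\begin{proof}
Take
\[
{\rm pr}(\bar x)=\frac{\|\bar x\|}{\sqrt{a\tau}\,(1-\tau^s)}\Big[\frac1d\sum_{i=1}^d\phi(x_i)-\tau^{n/2}\phi(x_0)\Big].
\]
The first component is $\bar x$. In the second, the terms with no factor $\sigma_i$ cancel, and those with one factor sum to zero. Finally,
\[
d\,\Big\|\frac1d\sum_{i=1}^dx_i^{\otimes n}-\tau^{n/2}x_0^{\otimes n}\Big\|^2=1+(d-1)\Big(\tau-\frac{1-\tau}{d-1}\Big)^n-d\tau^n ,
\]
which tends to $1-\tau^n-n\tau^{n-1}(1-\tau)$ as $d\to\infty$. Choose $\tau$ nearly optimal in (\ref{kappa}).
\end{proof}

\section{The optimal filter}\label{app:filter}

We identify a real sequence $(f_i)_{i\ge0}$ with $f(z)=\sum_if_iz^i$, and write $\|f\|$ for its $\ell^2$ norm. Let $\mathsf H_w=(w_{i+j})_{i,j\ge0}$ be the Hankel matrix of $w$, and $\|\mathsf H_w\|$ its operator norm. For $\delta>0$ put
\[
\rho=e^{-\delta/2},\qquad u(z)=\frac{\sqrt{1-\rho^2}}{1-\rho z}.
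\]

\begin{lemma}\label{filter}
Let $a>1$ and $\eta\in(0,1)$. For sufficiently small $\delta$ the following hold, with $\cC=\cC(1/a)$.

(i) There is a finitely supported $w\neq0$ with
\[
1-a\|u-w\|^2\ge(1-\eta)\,a^2\delta\,\cC\,\|\mathsf H_w\|^2 .
\]

(ii) There are $f,g$ with real coefficients, analytic and without zeros near the closed unit disc, such that $|g|^2=1+|f|^2$ on the circle,
\[
\sqrt a\,\rho f(\rho)=g(\rho),\qquad\|f\|^2\le(1+\eta)\,a\delta\,\cC .
\]
\end{lemma}

\begin{proof}
Write $\oint$ for the average over the unit circle. There $|u|^2$ is the Poisson kernel at $\rho$, and $\oint q\bar u=\sqrt{1-\rho^2}\,q(\rho)$ for $q$ analytic near the closed disc. For $\lambda>0$ define $y>0$ on the circle by
\[
y(1+y)=\lambda^2\delta|u|^2 .
\]
Let $f,g$ be the outer functions, positive at zero, with $|f|^2=y$ and $|g|^2=1+y$. Since $y$ is positive, even and real analytic, they have the regularity required in (ii). With $h=f/g$,
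\begin{equation}\label{disc}
-2\log h(\rho)=\oint|u|^2\log(1+1/y),\qquad\|f\|^2=\oint y .
\end{equation}
As $\lambda$ grows, $h(\rho)$ increases continuously from $0$ to $1$.

Substitute $z=e^{i\delta\omega}$ with $|\omega|\le\pi/\delta$. As $\delta\to0$, the function $\delta|u|^2$ tends to $1/(\omega^2+1/4)$ and stays between two constant multiples of this limit. By dominated convergence, $-2\log h(\rho)$ and $\|f\|^2/\delta$ tend to the integrals in (\ref{ydef}) and (\ref{Cdef}), locally uniformly in $\lambda$. Consequently, if $\lambda$ is chosen so that $ah(\rho)^2=1$, or so that $a\rho^2h(\rho)^2=1$, it tends to the solution of (\ref{ydef}), and $\|f\|^2/\delta\to a\cC$. The second choice proves (ii).

For (i), make the first choice and put $w=u\,(1-h/\sqrt a)$. Then
\[
1-a\|u-w\|^2=\oint|u|^2(1-|h|^2)=\oint\frac{|u|^2}{1+y}=\frac{\|f\|^2}{\lambda^2\delta}.
\]
For a polynomial $q$ we have $\oint q\bar u=h(\rho)\oint(q/h)\bar u$. Hence
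\[
\sum_iq_iw_i=\oint q\bar w=\oint q\cdot\frac{\bar u\,(1-|h|^2)}{\sqrt a\,h}.
\]
The factor multiplying $q$ has constant modulus $|u|/\sqrt{ay(1+y)}=(a\lambda^2\delta)^{-1/2}$. Taking $q$ to be a product of two polynomials and applying Cauchy--Schwarz gives $\|\mathsf H_w\|^2\le1/(a\lambda^2\delta)$. Thus
\[
1-a\|u-w\|^2\ge a\|f\|^2\,\|\mathsf H_w\|^2 .
\]
The sequence $w$ is nonzero and decays exponentially. Truncating it far enough changes both sides arbitrarily little, which proves (i).
\end{proof}

To obtain (\ref{limits}), note that $d\omega/[2\pi(\omega^2+1/4)]$ is a probability measure under which $\log(\omega^2+1/4)$ has mean zero. As $\lambda\to0$ we have $y\sim\lambda^2/(\omega^2+1/4)$ uniformly, so $\lambda^2\sim\Delta_2$ and $\cC\sim\Delta_2^2$. As $\lambda\to\infty$ both integrals are dominated by $1\ll|\omega|\ll\lambda$, where $y\sim\lambda/|\omega|$. This gives $1-\Delta_2\sim(\log\lambda)/(\pi\lambda)$ and $\cC\sim(\lambda\log\lambda)/\pi$.

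\section{Proof of Theorem \ref{main}}

In this appendix $a$ and $b$ are fixed, and $o(1)$ refers to $N\to\infty$. It suffices to prove (\ref{mainbound}) for small $\eta$, with factors $1\pm O(\eta)$.

\subsection{Lower bound: information and the logarithmic clock}

Consider an algorithm with $K=O(\log N)$ queries, and denote its output by $x_{K+1}$. Put
\[
\theta_k=\sqrt N\,P_{E_k}v,\qquad S_k=\|\theta_k\|^2,\qquad S_0=0 .
\]
Success implies $S_{K+1}\ge mN$. We strengthen the oracle by revealing, after $k$ queries, the projection of $D$ onto the orthogonal sum
\[
V_k=\big(\Sym^2E_k\oplus\Sym^pE_k\big)\oplus{\rm span}\{\phi(x_i)\vee\zeta:\ i\le k,\ \zeta\perp E_k\}.
\]
These spaces increase with $k$. The projections determine the values and the full Euclidean gradients at the queried points.

\paragraph{The overlap is bounded by the information.}
Fix $\epsilon\in(0,1/2)$. We claim that with probability $1-o(1)$,
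\begin{equation}\label{SI}
S_{k+1}\le(1+\epsilon)\max(\cI_k,\log^2N)\qquad\text{for all }0\le k\le K .
\end{equation}
Put $\beta=\epsilon/7$. For an integer $q\ge\log^2N$, consider the event $\{\cI_k\le q,\ S_{k+1}\ge(1+6\beta)q\}$. By Markov's inequality, its part with $\mathcal N_k>\beta q$ has probability at most $e^{-\beta^2q/2}$. On the remaining part the likelihood ratio in (\ref{LR}) is at most $e^{(1/2+\beta)q}$.

Under $\mathbb P_0$ the space $E_{k+1}$ is independent of $v$. Multiplying $S_{k+1}$ by an independent $\chi^2_N/N$ gives a chi-square variable with at most $k+1$ degrees of freedom. Jensen's inequality therefore yields $\E_0e^{(1/2-\beta)S_{k+1}}\le(2\beta)^{-(k+1)/2}$. Altogether the event has probability at most
\[
e^{-\beta^2q/2}+(2\beta)^{-(k+1)/2}e^{-(\beta-6\beta^2)q}.
\]
The sum over $q$ and $k$ is $o(1)$. Taking $q=\lceil\max(\cI_k,\log^2N)\rceil$ gives (\ref{SI}).

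\paragraph{The information is bounded by the precision.}
If $S_k\le N/\log N$, then for every $\zeta\in\R^N$
\begin{equation}\label{IG}
\cI_k\le a\|\theta_k-\zeta\|^2+\frac{a^2}{b}G_k(\zeta)+o(1)S_k ,
\end{equation}
with a uniform $o(1)$. Indeed, the first summand of $V_k$ contributes $O(S_k^2/N)$. By (\ref{grad}) and (\ref{orth}), the second contributes at most $N\|P_\Phi\phi(P_{E_k}v)\|^2$, where $\Phi$ is the span of $\phi(x_1),\dots,\phi(x_k)$. The tensor component of $\sqrt N\phi(P_{E_k}v)$ has norm $o(1)\sqrt{S_k}$. Hence $\cI_k\le a\|P_\Phi(\theta_k,0)\|^2+o(1)S_k$.

A unit vector of $\Phi$ has the form $(\sqrt a\,\bar x,\sqrt b\,\Sigma)$ with $\bar x=\sum c_ix_i$ and $\Sigma=\sum c_ix_i^{\otimes n}$. By (\ref{Gdual}),
\[
\sqrt a\,\ip{\theta_k}{\bar x}\le\|\theta_k-\zeta\|\,\sqrt a\|\bar x\|+\sqrt{\tfrac abG_k(\zeta)}\,\sqrt b\|\Sigma\|\le\sqrt{\|\theta_k-\zeta\|^2+\tfrac abG_k(\zeta)} .
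\]
This proves (\ref{IG}).

\paragraph{The clock.}
From now on we argue deterministically, on a successful run that satisfies (\ref{SI}). Take $\delta$ and $w$ from Lemma~\ref{filter}(i), with $w$ supported on $\{0,\dots,L-1\}$. Choose $\epsilon$ so that $2\epsilon\le\eta(1-a\|u-w\|^2)$.

Define $\mathsf J:L^2(0,\infty)\to\R^N$ by
\[
\mathsf J\varphi=\sum_{k:\,S_k>S_{k-1}}\frac{\theta_k-\theta_{k-1}}{S_k-S_{k-1}}\int_{S_{k-1}}^{S_k}\varphi .
\]
The increment $\theta_k-\theta_{k-1}$ lies in $E_k\ominus E_{k-1}$ and has squared norm $S_k-S_{k-1}$. Hence $\mathsf J$ is a contraction, and
\begin{equation}\label{Jprop}
P_{E_k}\mathsf J\varphi=\mathsf J(\varphi\,1_{(0,S_k]}),\qquad\mathsf J1_{(0,S_k]}=\theta_k .
\end{equation}
For $j\in\mathbb Z$ let $\ell_j=e^{\delta j}$, and let $\chi_j$ be the normalized indicator of $(\ell_{j-1},\ell_j]$. Then $1_{(0,\ell_j]}=\sqrt{\ell_j}\sum_{i\ge0}u_i\chi_{j-i}$. Put $W_j=\sum_iw_i\chi_{j-i}$.

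We use the $(1-o(1))\delta^{-1}\log N$ levels with $\log^3N\le\ell_j\le N/\log N$. For each of them set
\[
k_j=\max\{k:S_k<\ell_j\}\le K,\qquad\Gamma_j(\varphi)=G_{k_j}(\mathsf J\varphi).
\]
The forms $\Gamma_j$ increase with $j$. By (\ref{Jprop}), $\Gamma_j(\varphi)$ depends only on the restriction of $\varphi$ to $(0,\ell_j]$.

By (\ref{SI}), $\ell_j\le S_{k_j+1}\le(1+\epsilon)\cI_{k_j}$. Apply (\ref{IG}) with $\zeta=\sqrt{\ell_j}\,P_{E_{k_j}}\mathsf JW_j$. Equation (\ref{Jprop}) gives $\|\theta_{k_j}-\zeta\|^2\le\ell_j\|u-w\|^2$. For large $N$ we conclude that
\begin{equation}\label{level}
\Gamma_j(W_j)\ge\frac b{a^2}\big(1-a\|u-w\|^2-2\epsilon\big)\ge(1-\eta)^2\,b\,\delta\,\cC\,\|\mathsf H_w\|^2 .
\end{equation}

\paragraph{Counting the queries.}
Let $B=\lceil L/\eta\rceil$ and consider a block of levels $j_0<j\le j_0+B$. Restrict all forms to the span $\mathcal U$ of the corresponding $\chi_j$. On $\mathcal U$ we have $\Gamma_{j_0}=0$, and $W_j\in\mathcal U$ for $j_0+L\le j\le j_0+B$.

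The form $\Gamma_i-\Gamma_{i-1}$ is positive semidefinite and depends only on the coordinates along $\chi_i,\chi_{i-1},\dots$. For $j\ge i$, these coordinates of $W_j$ are $w_{j-i},w_{j-i+1},\dots$, which is row $j-i$ of $\mathsf H_w$. The sum of $(\Gamma_i-\Gamma_{i-1})(W_j)$ over those $j\ge i$ with $j_0+L\le j\le j_0+B$ is therefore at most $\|\mathsf H_w\|^2\tr_{\mathcal U}(\Gamma_i-\Gamma_{i-1})$. Summing over $i$ gives
\[
\sum_{j=j_0+L}^{j_0+B}\Gamma_j(W_j)\le\|\mathsf H_w\|^2\tr_{\mathcal U}\Gamma_{j_0+B}\le\|\mathsf H_w\|^2\tr_UG_{k_{j_0+B}},\qquad U=\mathsf J\,\mathcal U .
\]
The last step uses that $\mathsf J$ is a contraction.

The space $U$ has dimension at most $B$, and it is orthogonal to $E_{k_{j_0}}$ by (\ref{Jprop}). Lemma~\ref{trace} thus applies with $t=k_{j_0+B}-k_{j_0}$. Together with (\ref{level}) it yields
\[
\min\big(t,\ t/\kappa_p^-+B^{s+1}\big)\ge(1-\eta)^3\,B\,b\,\delta\,\cC .
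\]
Now add these bounds over $(1-o(1))\log N/(\delta B)$ disjoint blocks. The second term of the minimum gives the lower bound in (\ref{mainbound}), with $C=\kappa_p^-B^s/\delta$, which does not depend on $b$ or $m$. The first term, with $\eta\to0$, gives the last statement of the theorem.

\subsection{Upper bound: a filtered power method}

\paragraph{One round.}
The algorithm builds orthonormal vectors, one per round, starting from a uniformly random one. Let $E$ be the span of these vectors and of all simplices used so far. Each probe uses a new simplex, oriented uniformly at random in the current $E^\perp$ and then added to $E$. In particular, the tensor components of different probes are orthogonal.

In each round the algorithm makes some queries and selects $\psi=\sum_ic_i\phi(x_i)$, a combination of past and present queries supported on $E$. It also selects a vector $\pi$ and computes
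\[
R=P_{E^\perp}\Big(\sum_ic_i\nabla F(x_i)+\Xi\pi\Big),\qquad e'=R/\|R\| .
\]
Here $\Xi$ is a private matrix with $N$ rows and independent standard Gaussian entries, which we regard as extra data of mean zero. Spherical gradients suffice because $x_i\in E$. The vector $e'$ is the next orthonormal vector. The replies and $\Xi$ are used only through the vectors $R$.

We shall make the pairs $(\psi,\pi)$ of different rounds orthonormal. By (\ref{orth}), each round then measures the data in directions orthogonal to those of all earlier rounds. By Appendix~\ref{app:gauss}, conditionally on $v$ and the past,
\begin{equation}\label{fresh}
R\sim\mathcal N\big(\sqrt N\,\nu\,P_{E^\perp}v,\ P_{E^\perp}\big),\qquad\nu=\ip\psi{\phi(v)} .
\end{equation}
With $r=\|P_{E^\perp}v\|^2$ and a new standard Gaussian variable $Z$, this gives
\begin{equation}\label{step}
\sqrt N\ip{e'}v=\frac{\sqrt N}{\|R\|}\big(\sqrt N\,\nu r+\sqrt r\,Z\big).
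\end{equation}

We cap the number of rounds at $O(\log N)$, so $\dim E=O(\log N)$. With probability $1-o(1)$, the following hold in all rounds: $|Z|\le\log N$, every simplex vertex satisfies $|\ip\sigma v|\le N^{-1/2}\log N$, and, up to errors $O(N^{-1/2}\log N)$,
\begin{equation}\label{norms}
\frac{\|R\|^2}N=1+\nu^2r,\qquad\ip{e'}v=\frac{\nu r}{\sqrt{1+\nu^2r}},\qquad r-\ip{e'}v^2=\frac r{1+\nu^2r}.
\end{equation}
We work on this event. By (\ref{norms}), the running product of the numbers $N/\|R\|^2$ estimates $r$, and hence each $\ip{e'}v^2$, to within $o(1)$. By Lemma~\ref{probe},
\begin{equation}\label{prsignal}
\ip{{\rm pr}(\bar x)}{\phi(v)}=\sqrt a\,\ip{\bar x}v+O(\|\bar x\|N^{-1}\log^2N).
\end{equation}

\paragraph{First stage: the filter.}
Take $\delta,f,g$ from Lemma~\ref{filter}(ii), and put $h=f/g$. The function $\sum_jc_jz^j=1/(1-\sqrt a\,zh(z))$ has a pole at $\rho$, so $\limsup_j|c_j|^{1/j}\ge1/\rho$. Fix $L\ge1$ with
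\[
|c_L|\ge2\Lambda,\qquad\Lambda=\rho^{-(1-\eta)L}>1 .
\]
Use probes with
\begin{equation}\label{d}
d=\max\big(d_0,\ \lceil(1+\eta)\kappa_p^+(b/a)\|f\|^2\rceil\big)\le(1+\eta)^2\kappa_p^+\,b\,\delta\,\cC+d_0+1 .
\end{equation}

The rounds are grouped in blocks of length $L$. A block starts from the latest vector, called $e_0$, which has not yet been used in any query. In round $j=0,\dots,L-1$ the algorithm probes $\bar x_j=\sum_{i\le j}f_{j-i}e_i$. It obtains ${\rm pr}(\bar x_j)=(\bar x_j,\Sigma_j)$, where $\|\Sigma_j\|\le1$ by (\ref{d}). It then produces $e_{j+1}$ from
\[
\psi_j=\sum_{i\le j}(1/g)_{j-i}\,{\rm pr}(\bar x_i)=\Big(\sum_{i\le j}h_{j-i}e_i,\ \sum_{i\le j}(1/g)_{j-i}\Sigma_i\Big).
\]

The Gram matrix $\mathsf G$ of $\psi_0,\dots,\psi_{L-1}$ is deterministic and satisfies $\mathsf G\preceq I$. Indeed, $|h|^2+|1/g|^2=1$ on the circle, so the translates of $(h,1/g)$ are orthonormal in $\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)$, and the $\psi_j$ are their images under a contraction. Choose the $\pi_j$ with Gram matrix $I-\mathsf G$, using new columns of $\Xi$ in each block. The pairs $(\psi_j,\pi_j)$ are then orthonormal, within and across blocks.

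The stage stops after the first block whose last vector has estimated squared overlap at least $\epsilon_0$. The small constant $\epsilon_0$ is fixed below.

\paragraph{Growth of the overlap.}
Put $\vartheta_j=\sqrt N\ip{e_j}v$ and let $Z_*$ be the largest $|Z|$ in the block. By (\ref{step}) and (\ref{prsignal}),
\begin{equation}\label{rec}
\vartheta_{j+1}=\frac{\sqrt N}{\|R\|}\Big(r\sqrt a\sum_{i\le j}h_{j-i}\vartheta_i+\sqrt r\,Z+o(1)\Big).
\end{equation}
In particular $|\vartheta_j|\le C_1(|\vartheta_0|+Z_*+1)$. In this paragraph the constants do not depend on $\epsilon_0$ or $N$.

Let $A_N=(\log\log N)^{1/4}$. As long as all blocks have started with $|\vartheta_0|<A_N$, both $r$ and $\|R\|^2/N$ equal $1+o(1)$. The last Gaussian variable of a block then makes $|\vartheta_L|\ge A_N$ with conditional probability at least $\mathbb P(|Z|\ge2A_N)=(\log N)^{-o(1)}$, up to the exceptional event discarded above. With probability $1-o(1)$ this happens within $\sqrt{\log N}$ blocks.

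We claim that from then on every block multiplies $|\vartheta_0|$ by at least $\Lambda$, provided that $Z_*\le c|\vartheta_0|$ in each block, for a small constant $c>0$. By the stopping rule, every block starts with $\vartheta_0^2\le2\epsilon_0N$. If the claim has held so far, the squared overlaps of all vectors in $E$ are bounded by a geometric series. Hence $1-r\le C_2\epsilon_0$ throughout the current block, and by (\ref{norms}) also $\|R\|^2/N=1+O(\epsilon_0)$. The recursion $\vartheta_{j+1}=\sqrt a\sum_ih_{j-i}\vartheta_i$ has the solution $c_j\vartheta_0$, so (\ref{rec}) gives
\[
|\vartheta_L|\ge(|c_L|-C_3\epsilon_0)|\vartheta_0|-C_3(Z_*+1)\ge\Lambda|\vartheta_0|
\]
when $\epsilon_0$ and $c$ are small. This proves the claim. The probability that the condition on $Z_*$ ever fails is at most $\sum_{i\ge0}2L\exp(-c^2A_N^2\Lambda^{2i}/2)=o(1)$.

Since $\Lambda^2=e^{(1-\eta)\delta L}$, the stage ends within $(1+o(1))\log N/[(1-\eta)\delta]$ rounds. Each costs $d+1$ queries. By (\ref{d}), the total obeys the upper bound in (\ref{mainbound}). With separate access to the matrix, one query would replace each probe.

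\paragraph{Second stage: reaching the AMP accuracy.}
It remains to reach squared overlap $m$ with a bounded number of further queries. Let $e$ be the last vector of the first stage. Since $p$ is even, we may assume $\ip ev>0$. Let $m_0\ge\epsilon_0$ be the estimate of $\ip ev^2$. Let $r_0$ be the estimate of $r$ just before $e$ was added, capped at one. We have $r_0\ge1-2C_2\epsilon_0$ and $m_0=O(\epsilon_0)$.

Start from $\hat v_{-1}=0$, $m_{-1}=0$ and $\hat v_0=\sqrt{m_0}\,e$. We construct $\hat v_t$ with orthogonal increments and $\|\hat v_t\|^2=m_t$. The vectors $\phi(\hat v_t)-\phi(\hat v_{t-1})$ are then orthogonal, with squared norms $\mu_t=Q'(m_t)-Q'(m_{t-1})$. For $x\ne0$,
\[
\phi(x)=\|x\|^n\phi(x/\|x\|)+\big(\sqrt a\,(1-\|x\|^{n-1})\,x,\ 0\big).
\]
Hence $\phi(\hat v_t)-\phi(\hat v_{t-1})$ is a combination of at most two queries plus a term $(\bar x,0)$ with $\|\bar x\|\le2\sqrt a$. Replace this term by ${\rm pr}(\bar x)=(\bar x,\Sigma_t)$, normalize, and use the result as $\psi$, with $\pi=0$.

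This $\psi$ is orthogonal to all earlier ones, because the $\hat v_t$ are orthogonal to every simplex and to all queries of the first stage. If $\ip{\hat v_i}v=m_i+o(1)$ for $i\le t$, then (\ref{fresh}) holds with $\nu=\nu_t+o(1)$, where
\[
\nu_t=\frac{\mu_t}{\sqrt{\mu_t+\|\Sigma_t\|^2}},\qquad\nu_t^2\ge\mu_t-\|\Sigma_t\|^2 .
\]
Define
\[
\frac1{r_0-m_{t+1}}=\frac1{r_0-m_t}+\nu_t^2,\qquad\hat v_{t+1}=\hat v_t+\sqrt{m_{t+1}-m_t}\;e' .
\]
By (\ref{norms}) and induction, for any bounded number of rounds, $\ip{\hat v_t}v=m_t+o(1)$ and $r=r_0-m_t+o(1)$ in round $t$.

Take the probes large enough that $\|\Sigma_t\|^2\le2^{-t-1}\epsilon_0$. Since $1/(r_0-m_0)\ge1/r_0+\epsilon_0$, summing the recursion gives $1/(r_0-m_{t+1})\ge1/r_0+Q'(m_t)$. Therefore
\[
m_{t+1}\ge\frac{r_0^2\,Q'(m_t)}{1+r_0Q'(m_t)}\ge r_0^2\,{\rm SE}(m_t).
\]
Fix $m'\in(m,m_{\rm AMP})$. Because $a>1$, the infimum of ${\rm SE}(x)/x$ over $(0,m']$ exceeds one. For small enough $\epsilon_0$, the sequence $m_t$ thus grows geometrically until it exceeds $m'$. This takes a bounded number of rounds, and the output $\hat v_t/\|\hat v_t\|$ succeeds with probability $1-o(1)$. \qed

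\section{Proof of Theorem \ref{poly}}

\paragraph{Lower bound.}
Here we use the original oracle. Let $\Tr^j$ contract $j$ pairs of indices. On the sphere $x^{\otimes2}=\Tr^sx^{\otimes p}$, and this identity can be differentiated in tangent directions. After $k$ queries the algorithm has therefore observed exactly $P_{V_k}D$, where
\[
V_k=\big\{(\sqrt{a/2}\,\Tr^s\Sigma,\ \sqrt{b/p}\,\Sigma):\Sigma\in W\big\},\qquad W=\sum_{i\le k}\Sym(x_i^{\otimes n}\otimes\R^N).
\]
Bounding the norm of an element of $V_k$ below by that of its second component gives
\begin{equation}\label{Ipoly}
\cI_k\le C_pN\Big[\frac{a^2}b\|P_W(v^{\otimes2}\otimes I^{\otimes s})\|^2+b\,\|P_Wv^{\otimes p}\|^2\Big].
\end{equation}

We claim that for an orthonormal basis $(\Sigma_i)$ of $W$ and $0\le j\le p/2$,
\begin{equation}\label{HS}
\Theta:=\sum_i\|\Tr^j\Sigma_i\|^2\le kN .
\end{equation}
For $\alpha\in[N]^{p-2j}$, let $e_\alpha$ be the corresponding basis tensor and put $A^\alpha=P_W(e_\alpha\otimes I^{\otimes j})$. Form the square matrix $X_{(\alpha,\mu),(\alpha',\mu')}=A^\alpha_{\alpha'\mu\mu'}$, with $\mu,\mu'\in[N]^j$. As in Lemma~\ref{trace}, $\tr X=\|X\|_F^2=\Theta$. Each row of $X$ is obtained by fixing $j$ indices in an element of $W$. It thus lies in $\sum_i\Sym(x_i^{\otimes(n-j)}\otimes\R^N)$, which has dimension at most $kN$. Hence $\Theta\le\sqrt{kN\Theta}$, proving (\ref{HS}).

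For a symmetric tensor $\Sigma$ of order $q$ and uniform $v$, Wick's formula gives
\[
\E\ip\Sigma{v^{\otimes q}}^2\le C_qN^{-q}\sum_{j\le q/2}\|\Tr^j\Sigma\|^2 .
\]
Under $\mathbb P_0$ the space $W$ is independent of $v$. Apply this bound to $\Tr^s\Sigma_i$ and to $\Sigma_i$, and use (\ref{Ipoly}) and (\ref{HS}):
\[
\E_0\,\cI_k\le C'_p\,k\,\big(a^2/b+b\,N^{2-p}\big).
\]
By (\ref{LR}), the left side is twice the average over $v$ of ${\rm KL}(\mathbb P_0\|\mathbb P_v)$. Under $\mathbb P_0$ the success probability is $o(1)$. By Pinsker's inequality, the true success probability is at most $o(1)+\frac12\sqrt{\E_0\cI_k}$. This is below $1/2$ when $k\le cN^{\gamma_*}$.

\paragraph{Upper bound.}
We use a truncated partial trace, as is done for pure tensors in \cite{tensorquery}; for full partial traces see \cite{HSSS}. We need the following result \cite{BGN}. If $a'>1$, the top eigenvalue of $\sqrt{a'N/2}\,v^{\otimes2}+\xi_2$ exceeds the modulus of all others by a constant factor with probability tending to one, and the squared overlap of its eigenvector with $v$ tends to $1-1/a'$. The power method from a random start therefore attains this overlap, up to $o(1)$, in $O(\log N)$ steps.

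On the sphere $F(x)=\ip A{x^{\otimes p}}$, with $A=\sqrt{a/2}\,\Sym(Y\otimes I^{\otimes s})+\sqrt{b/p}\,T$. By Euler's identity one query determines $A(x,\dots,x,\cdot)$. By polarization, $2^n$ queries determine $A(y_1,\dots,y_n,\cdot)$ for any vectors $y_i$.

Choose disjoint sets of coordinates $J_1,\dots,J_s$ of equal size, with $d=\prod_l|J_l|\sim C_0N^{\gamma_*}$ for a large constant $C_0$. Since $0<\gamma_*<s$, their size diverges and is $o(N)$. On the remaining coordinates, indicated by a prime, define the matrix
\[
\tilde Y=\sum_{i_1\in J_1,\dots,i_s\in J_s}A(e_{i_1},e_{i_1},\dots,e_{i_s},e_{i_s},\cdot,\cdot).
\]
A product with $\tilde Y$ costs $O(d)$ queries. The slices of $\xi_p$ in this sum are independent. With probability $1-o(1)$ we have $\|v'\|=1-o(1)$ and $\prod_l\sum_{i\in J_l}v_i^2\sim dN^{-s}$. Therefore
\[
\tilde Y=c_1d\sqrt a\,Y'+(c_2+o(1))\,b\,d\,N^{1/2-s}\,v'^{\otimes2}+c_3\sqrt{bd}\;\xi'+O(d\log N)\,I .
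\]
Here $c_1,c_2,c_3>0$ depend only on $p$, and $\xi'$ is an independent standard Gaussian symmetric matrix. The last term comes from diagonal entries of $Y$, and is negligible beside the first, whose norm is of order $d\sqrt N$.

After normalization, $\tilde Y$ is thus a spiked matrix with some parameter $a'$. If $\gamma<s$, then $d\sim C_0b$, the second term is negligible, and $a'\to a/(1+O(1/C_0))$. If $\gamma>s$, the first term is negligible, and $a'$ tends to a constant multiple of $bdN^{-2s}\sim C_0$. In both cases $1-1/a'>m$ for large $C_0$, and the power method succeeds with $O(d\log N)$ queries. \qed

\end{document}
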